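# Learning brickwork circuits with time reversal: near-optimal query complexity at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $n$-qubit unitary made of $G\le 4^n$ freely placed two-qubit gates to small average-case error $\epsilon$ takes $\Omega(G/\epsilon)$ queries, even when the inverse can also be queried. Zhao et al., who proved this, asked whether linear growth in $G$ survives for the brickwork layout and for random circuits. We study both questions for small $\epsilon$ and computationally unbounded learners. With queries to the circuit and its inverse, the worst-case query complexity at depth $D\le4^n$ on a lattice of fixed dimension $k$ is $D\sqrt{n\min\{D^k,n\}}/\epsilon$, up to logarithmic factors. On a line this grows as $\sqrt n\,D^{3/2}$, below the gate count, until light cones span the system. For Haar-random gates on a line and depth at least $Cn^3$, we prove that $\Omega(\min\{G,4^n\}/\epsilon)$ queries are necessary, which is optimal up to one logarithm. This is a late-time Brown–Susskind law for query complexity. If all queries are made in parallel, random circuits need $\Omega(G/\epsilon^2)$ queries already from depth $O(\log(G/\epsilon))$, provided that $G/\epsilon^2\le 2^n$.

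## I. Introduction

Characterizing an unknown quantum evolution is expensive: an arbitrary $n$-qubit unitary takes $\Theta(4^n/\epsilon)$ queries to learn [2]. The evolutions met in a laboratory are far simpler, and Zhao, Lewis, Kannan, Quek, Huang and Caro [1] quantified the saving. For a unitary built from $G\le4^n$ two-qubit gates, they showed that $\tilde O(G/\epsilon^2)$ queries suffice to reach average-case error $\epsilon$. They also showed that $\Omega(G/\epsilon)$ queries are necessary, even with inverse and controlled queries.

Their hard instances pile all the gates onto $O(\log G)$ qubits. A quantum processor instead spreads its gates evenly over a lattice. Ref. [1] ends with two questions about this setting. The first is whether a known layout makes learning cheaper, and its authors offer evidence that brickwork circuits still cost $\tilde\Theta(G)$. The second is whether the linear lower bound holds for most random circuits, which would be a learning analogue of the Brown–Susskind conjecture [3]. Both come down to one question.

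<p align="center"><i>Is the cost of learning a local circuit proportional to its number of gates?</i></p>

We consider two tasks.

1. Given queries to an arbitrary brickwork circuit and its inverse, learn the circuit to average-case error $\epsilon$.
2. Do the same for a brickwork circuit with independent Haar-random gates.

We determine the query complexity of Task 1 at every depth, up to logarithmic factors. The answer to the question is no while light cones are much smaller than the system, and yes once they cover it. For Task 2 on a line, we prove linear growth from depth $O(n^3)$ until saturation at $4^n$ gates.

The *circuit* complexity of random circuits is now known to grow linearly up to a logarithm [4–6]. This does not settle the learning problem, because one query can return $2n$ bits. The constant spectral gap of brickwork circuits [7, 8] makes them designs of order about $D/n$. That gives a query lower bound of order $G/n^2$, with no dependence on $\epsilon$. On the algorithmic side, shallow circuits can be learned efficiently [9, 10], at a cost that grows exponentially with depth. For general depth, the best earlier upper bound we know is that of [1].

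## II. Results

The qubits sit on the grid $\{1,\dots,\ell\}^k$, so $n=\ell^k$. The dimension $k$ is fixed and constants may depend on it. The edges of the grid split into $2k$ matchings, by axis and parity. A *round* applies one two-qubit gate to every edge, one matching after another. A *brickwork circuit of depth $D$* consists of $D$ rounds and has $G=\Theta(nD)$ gates. For $k=1$ this is the layout considered in [1]. A light cone contains on the order of
$$v=\min\{D^k,n\}$$
qubits.

As in [1], error is measured by $d_{\rm avg}$, the root mean squared trace distance between outputs on a Haar-random input. Learners may use ancillas and unlimited computation. Unless we say otherwise, they may query sequentially and adaptively. Table I collects the bounds.

| | Worst-case circuit | Random circuit | Random circuit, parallel queries |
|---|---|---|---|
| Upper bound | $\tilde O(D\sqrt{nv}/\epsilon)$ | $\tilde O(D\sqrt{nv}/\epsilon)$ | $\tilde O(G/\epsilon^2)$ [1] |
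| Lower bound | $\tilde\Omega(D\sqrt{nv}/\epsilon)$ | $\Omega(D\sqrt n/\epsilon)$; $\Omega(G/\epsilon)$ if $k=1$ and $D\ge Cn^3$ | $\Omega(G/\epsilon^2)$ in the range of Theorem 3 |

**Table I.** Queries to $U$ and $U^\dagger$ needed to learn a brickwork circuit, for $G\le 4^n$, large $n$ and small $\epsilon$. Tildes hide powers of $\log(nD/\epsilon)$.

### A. Learning worst-case brickwork circuits

**Theorem 1 (Brickwork learning).** *For every $D\ge1$ and $\epsilon\in(0,1)$, any depth-$D$ brickwork circuit $U$ can be learned to error $\epsilon$ in $d_{\rm avg}$, with probability at least $2/3$, using*
$$O\!\left(\frac{D\sqrt{nv}}{\epsilon}\log\frac{nD}{\epsilon}\right)$$
*queries to $U$ and $U^\dagger$. The output is a depth-$D$ brickwork circuit.*

*Conversely, suppose that $n$ exceeds a constant, $\epsilon$ is below a constant, and $D\le4^n$. Then every such learner makes at least $D\sqrt{nv}/(\epsilon\,{\rm polylog}(nD))$ queries, even if controlled queries are allowed.*

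The quantity $D\sqrt{nv}$ is the geometric mean of the total gate count $nD$ and the gate count $vD$ of one light cone. On a line it equals $\sqrt n\,D^{3/2}$ for $D\le n$, and $nD$ afterwards. So in the access model of the lower bound of [1], knowing the layout saves a factor of about $\sqrt{n/v}$, and no larger saving is possible. The proof is in Appendices B and C.

### B. Learning random circuits

In a *random* brickwork circuit, the gates are independent and Haar distributed on $U(4)$. Success probabilities are averaged over the circuit.

**Theorem 2 (Random circuit learning).** *Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large and $\epsilon$ sufficiently small, in terms of $\gamma$ only. Suppose that a learner makes $T$ queries to a random brickwork circuit, its inverse or their controlled versions, and reaches error $\epsilon$ with probability at least $\gamma$.*

1. *For every $k$ and $D$, we have $T=\Omega_\gamma\big(\min\{G,4^n\}/(\sqrt n\,\epsilon)\big)$.*
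2. *If $k=1$ and $D\ge Cn^3$, where $C$ is a universal constant, then $T=\Omega_\gamma\big(\min\{G,4^n\}/\epsilon\big)$.*

By Theorem 1 and [2], the second bound is optimal up to one logarithm. It gives the learning version of the Brown–Susskind conjecture proposed in [1], for unitaries of depth at least $Cn^3$. Some condition on the depth is unavoidable, since Theorem 1 shows that the first bound is nearly tight at polylogarithmic depth.

### C. Learning with parallel queries

A *parallel* learner applies $U^{\otimes T_1}\otimes(U^\dagger)^{\otimes T_2}\otimes I$ once to an arbitrary entangled state, and then measures. For full tomography this restriction costs essentially nothing [11, 12]. For brickwork circuits it removes both the saving in $n$ and the $1/\epsilon$ scaling.

**Theorem 3 (Parallel queries).** *Let $\gamma,n,\epsilon$ be as in Theorem 2, and assume $G/\epsilon^2\le\min\{2^n,(5/4)^{D/4}\}$. A parallel learner that learns a random brickwork circuit to error $\epsilon$ with probability at least $\gamma$ has $T_1+T_2=\Omega_\gamma(G/\epsilon^2)$.*

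In this range, the Choi-state algorithm of [1] is therefore optimal among parallel learners up to a logarithm. Theorems 2 and 3 are proved in Appendix D.

## III. Discussion

With time reversal, the cost of learning a local circuit depends on its causal structure as well as on its size. Spacelike separated regions can be learned simultaneously, and their errors add in quadrature. We leave three questions unresolved.

Firstly, we do not determine the sequential query complexity of *random* circuits on a line between polylogarithmic depth and depth $Cn^3$. In higher dimensions we do not determine it beyond polylogarithmic depth. We conjecture that on a line it matches the worst case. By Lemma 3, it would suffice to prove a growth rate of $\tilde O(\sqrt{1+n/D})$ for the family in Appendix D.

Secondly, our algorithm uses $U^\dagger$, while those of [1] do not. Our lower bounds apply to forward-only learners, but we do not claim that they are always tight in that model.

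Lastly, the algorithm searches exponentially large nets. We make no claim about its running time.

## IV. Methods

### A. Query complexity upper bound

Conjugating a local swap by $U$ gives an involution that depends on one light cone only, and these involutions determine $U$. This identity is due to [13] and was used for learning in [9]. We learn many of the involutions at once, much as [14] learns decoupled patches of a Hamiltonian.

Each involution is learned by combining the hypothesis selection of [1] with amplitude amplification [15] and the error-halving scheme of [2]. A related refinement for Hamiltonians appears in [16]. There are about $n/v$ patches, each involving about $vD$ gates and each needed to accuracy $\epsilon\sqrt{v/n}$.

### B. Query complexity lower bounds

We perturb a circuit by small Gaussian angles along $p$ nearly orthogonal directions. A learner must fail if its final state is close to a polynomial of degree much less than $p$ in the angles. This is a dimension count in the spirit of [17]. We bound the degree by continuing the angles to complex values, which reduces the problem to the growth of an operator norm.

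For the worst case, we build a circuit in which only one of many parallel gadgets acts on any given input. It uses a cancellation similar to dirty-qubit lookups [18], together with Barrington's commutator trick [19].

For random circuits, the perturbation leaves the distribution unchanged. The directions are the gate-by-gate tangent vectors studied in [4], and we control their overlaps with the biased walk of [20]. A moment bound for matrix products, of the kind developed in [21], gives growth rate $O(\sqrt n)$. In deep circuits, distant blocks behave like freely independent matrices (compare [22]), and we show directly that the rate drops to $O(1)$.

---

## Appendix A: Preliminaries

### 1. Distance metrics

Write $d=2^n$. Let $\tau$ be the normalized trace, $\|A\|_2=\tau(A^\dagger A)^{1/2}$, and $\|A\|$ the operator norm. For unitaries, set
$$\Delta(U,V)=\sqrt{1-|\tau(U^\dagger V)|^2}=\min_{w\in\mathbb C}\|U-wV\|_2 .$$
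This is the trace distance between the Choi states, and we also write $\Delta$ for the trace distance between pure states. Since $d_{\rm avg}=\sqrt{d/(d+1)}\,\Delta$ [1], it suffices to prove all our results for $\Delta$.

The distance $\Delta$ is invariant under left and right multiplication by unitaries, so it is subadditive on products. Since $\tau$ is multiplicative on tensor products,
$$\Delta\Big(\bigotimes_aU_a,\bigotimes_aV_a\Big)^2\le\sum_a\Delta(U_a,V_a)^2. \tag{A1}$$

### 2. Known results

**Fact 1 (Hypothesis selection [1, Proposition 1]).** *Let $\xi,\zeta\in(0,1/2)$. Suppose that one of $M$ known pure states is within trace distance $\eta$ of an unknown pure state $\psi$. From $O(\xi^{-2}\log(M/\zeta))$ copies of $\psi$, one can select a candidate within $3\eta+\xi$ of $\psi$ with probability at least $1-\zeta$.*

**Fact 2 (Lieb–Thirring inequality [23]).** *For $A,B\succeq0$ and integers $t\ge1$, ${\rm tr}[(AB)^t]\le{\rm tr}[A^tB^t]$.*

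**Fact 3 (Gaussian series [24]).** *A centered Gaussian Hermitian $N\times N$ matrix $Y$ satisfies $\mathbb E\|Y\|\le\sqrt{2\|\mathbb EY^2\|\ln(2N)}$.*

**Fact 4 (Spectral gap [7]; see also [8]).** *There is a universal $\lambda<1$ such that the following holds for all $n\ge2$ and $t\ge1$. If $V$ is one random round on a line of $n$ qubits, then $\mathbb E\,V^{\otimes t}\otimes\bar V^{\otimes t}$ is within $\lambda$ of its Haar value in operator norm.*

The Haar value is a projector that absorbs each round, so $w$ rounds give distance at most $\lambda^w$. We use Fact 4 only for Theorem 2(2).

## Appendix B: Query complexity upper bound

### 1. Learning one involution

**Lemma 1.** *Let $\eta,\zeta\in(0,1/2)$. Let $\mathcal W$ be a set of Hermitian unitaries with an $(\eta/48)$-net of size $M$ in $\Delta$. An unknown $W\in\mathcal W$ can be learned to error $\eta$, with probability at least $1-\zeta$, using a fixed number $O(\eta^{-1}\log(M/(\eta\zeta)))$ of queries to $W$.*

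*Proof.* Let $\psi$ be the Choi state of $W$, and identify net elements with their Choi states. Write $\mathsf R_\chi=2|\chi\rangle\langle\chi|-I$. Since $W=W^\dagger$, the reflection $\mathsf R_\psi$ costs two queries.

Fact 1 with $\xi=1/64$ gives a net element within $1/8$ of $\psi$. Suppose now that we hold $\phi$ with $\Delta(\phi,\psi)\le r$, where $\eta<r\le1/8$. We show how to halve $r$.

Put $j=\lfloor1/(8r)\rfloor\ge1/(16r)$. For each state $\chi$ within $2r$ of $\phi$, let $\tilde\chi=(\mathsf R_\chi\mathsf R_\phi)^j\phi$. We claim that any two such states satisfy
$$j\,\Delta(\chi,\chi')\le\Delta(\tilde\chi,\tilde\chi')\le2j\,\Delta(\chi,\chi'). \tag{B1}$$
The upper bound follows from $\|\mathsf R_\chi-\mathsf R_{\chi'}\|=2\Delta(\chi,\chi')$.

For the lower bound, write $\chi\propto\phi+x$ with $x\perp\phi$ and $|x|=\tan\alpha$, so that $\alpha\le\pi r$. Each pair of reflections rotates by $2\alpha$. Hence $\tilde\chi\propto\phi+y$, where $y$ is the positive multiple of $x$ with $|y|=\tan(2j\alpha)\le1$.

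The map $y\mapsto x$ is radial, with profile $h(\rho)=\tan(\arctan(\rho)/(2j))$. We have $h(0)=0$ and $0\le h'\le1/(2j)$, so the map is $1/(2j)$-Lipschitz. Thus $\Delta(\chi,\chi')\le|x-x'|\le|y-y'|/(2j)$. On the other hand,
$$\Delta(\tilde\chi,\tilde\chi')^2=\frac{|y-y'|^2+|y|^2|y'|^2-|\langle y,y'\rangle|^2}{(1+|y|^2)(1+|y'|^2)}\ge\frac{|y-y'|^2}4 .$$
This proves (B1).

Now apply Fact 1 with $\xi=1/64$ to copies of $\tilde\psi$, each of which costs $2j$ queries. The candidates are the states $\tilde\chi$ for net elements $\chi$ within $2r$ of $\phi$. By (B1), one of them is within $2j\eta/48\le1/192$ of $\tilde\psi$. The selected $\chi$ therefore has $\Delta(\tilde\chi,\tilde\psi)\le1/32$, and so $\Delta(\chi,\psi)\le1/(32j)\le r/2$.

There are $O(\log(1/\eta))$ stages, among which we split the failure probability evenly. The values of $j$ sum to $O(1/\eta)$. ∎

### 2. Proof of the upper bound in Theorem 1

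Cut the grid into boxes of side $4D$, truncating the last box along each axis. There are $m=\lceil\ell/(4D)\rceil^k\le n/v$ boxes. Color each box by the parities of its $k$ indices. Boxes of the same color have disjoint $2D$-neighborhoods in the maximum norm.

Add a second register of $n$ qubits. Let $S_a$ swap box $a$ with its copy in that register, and define
$$W_a(U)=(U^\dagger\otimes I)S_a(U\otimes I).$$
This is a Hermitian unitary. A round spreads an operator by at most two sites along each axis. Hence $W_a(U)$ acts only on the $2D$-neighborhood of box $a$ and on the copy of the box, and it depends on $O(vD)$ gates. Discretizing those gates one by one gives an $(\eta/48)$-net with $\log M=O(vD\log(nD/\eta))$.

For each color, conjugating the product of its swaps by $U$ applies the tensor product of its $W_a(U)$. This costs one query to $U$ and one to $U^\dagger$. We can therefore run Lemma 1 on all boxes of one color simultaneously. Take $\eta=\epsilon/(2^{k+1}\sqrt m)$ and $\zeta=1/(3m)$. Over all $2^k$ colors, the number of queries is $O(\sqrt m\,vD\,\epsilon^{-1}\log(nD/\epsilon))$, as claimed.

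With probability at least $2/3$, every estimate is within $\eta$ of $W_a(U)$. Output any brickwork circuit $U'$ for which every $W_a(U')$ is within $\eta$ of the corresponding estimate. Such a circuit exists, since $U$ is one.

By (A1), the products over one color for $U$ and for $U'$ are within $2\eta\sqrt m$ of each other. By subadditivity, the products over all boxes are within $\epsilon$. Finally, $\prod_aW_a(U)=(U^\dagger\otimes U)\prod_aS_a$, so
$$\epsilon^2\ge1-|\tau(U^\dagger U')|^4\ge\Delta(U,U')^2 .\qquad∎$$

## Appendix C: Query complexity lower bounds

### 1. Gaussian perturbations

Let $\theta\mapsto U_\theta$ be an entire matrix-valued function on $\mathbb C^p$ that is unitary on $\mathbb R^p$. The function itself may be random. Write
$$U_0^\dagger U_\theta=I+iH(\theta)+R(\theta),\qquad H(\theta)=\sum_j\theta_jH_j,$$
where $iH(\theta)$ is the linear Taylor term. The $H_j$ are Hermitian. Let $\Gamma_{jj'}=\tau(H_jH_{j'})$, and let $g\sim N(0,I_p/p)$ be independent of the family.

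**Definition 1.** The family is *admissible* if $\tau(H_j^2)=1$ for all $j$, if $\mathbb E\,{\rm tr}\,\Gamma^2\le17p$, and if $\mathbb E\|R(\delta g)\|_2^2\le\delta^4$ for all $\delta>0$. It has *growth rate* $\nu$ if $\mathbb E\ln^+\|U_{zg}\|\le\nu|z|$ for all complex $z$ with $|z|\le1$.

After deferring measurements, a learner run on $U_\theta$ prepares a pure state $\Phi(\theta)$. It then applies a fixed POVM $\{E_V\}$ and outputs the unitary $V$. For continuous outcomes, sums over $V$ are read as integrals.

**Lemma 2 (Low-degree states cannot learn).** *Fix $\gamma\in(0,1)$ and put $\beta=\gamma/8$. There are $c\in(0,1/4)$ and $p_0$, depending only on $\gamma$, with the following property. Take an admissible family with $p\ge p_0$, and let $0<\delta\le c$. Let $\Psi$ be a vector-valued polynomial of degree at most $cp$, which may depend on the family. If $\|\Phi(\delta g)-\Psi(g)\|\le\beta$ with probability at least $1-\beta$, then*
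$$\Pr[\Delta(U_{\delta g},V)\le c\delta]<\gamma .$$

*Proof.* By Markov's inequality, each of the events
$${\rm tr}\,\Gamma^2\le17p/\beta,\qquad\|R(\delta g)\|_2\le\delta^2/\sqrt\beta$$
fails with probability at most $\beta$. Fix a family for which the first holds. Call $g$ *good* if the second holds and $\|\Phi(\delta g)-\Psi(g)\|\le\beta$. Put $a=1/(1+17/\beta)$.

*Step 1: a fixed output is rarely correct.* Fix $V$. Let $\Pi$ be the orthogonal projection, in the space of matrices, onto the complement of the complex span of $I$ and $U_0^\dagger V$. If $g$ is good and $\Delta(U_{\delta g},V)\le c\delta$, then
$$\|\Pi H(g)\|_2\le c+\delta/\sqrt\beta\le\sqrt{a/2},$$
provided that $c$ is small enough.

We have $\|\Pi H(g)\|_2^2=g^T\Gamma'g$, where $0\preceq\Gamma'\preceq\Gamma$ and $\Gamma-\Gamma'$ has rank at most four. Let $\mu_i$ be the eigenvalues of $\Gamma$, which sum to $p$. Using $\ln(1+x)\ge x/(1+x)$, then interlacing, then Cauchy–Schwarz,
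$$\ln\det(I+\Gamma')\ge\sum_i\frac{\mu_i}{1+\mu_i}-4\ge\frac{p^2}{p+{\rm tr}\,\Gamma^2}-4\ge ap-4 .$$
Since $\mathbb E\,e^{-p\,g^T\Gamma'g/2}=\det(I+\Gamma')^{-1/2}$, Markov's inequality gives
$$\Pr_g\big[g\text{ is good and }\Delta(U_{\delta g},V)\le c\delta\big]\le e^{2-ap/4}. \tag{C1}$$

*Step 2: the final states span few dimensions.* Let $P$ project onto the span of the coefficients of $\Psi$, and let $h=\lfloor cp\rfloor$. For small enough $c$,
$${\rm tr}\,P\le\binom{p+h}h\le\big(e(1+c)/c\big)^{cp}\le e^{ap/8}.$$
For good $g$ we have $\|\Phi-P\Phi\|\le\beta$. The probability of a correct output is then at most $2\beta+\sum_V{\rm tr}(PE_V)$, where the sum runs over those $V$ that are correct for $g$.

Average over $g$, use (C1), and add the three exceptional events. The success probability is at most $5\beta+e^{2-ap/8}$, which is below $\gamma$ for large $p$. ∎

**Lemma 3 (Slow growth forces many queries).** *Take an admissible family with growth rate $\nu$, and let $p$ be sufficiently large in terms of $\gamma$. Let $\epsilon\le c^2$ and $\delta=\epsilon/c$. Learning $U_{\delta g}$ to error $\epsilon$ with probability at least $\gamma$ takes $\Omega_\gamma(p/(\nu\epsilon))$ queries, even with inverse and controlled queries.*

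*Proof.* The function $z\mapsto\ln^+\|U_{zg}\|$ is nonnegative and subharmonic. By Poisson's formula, its maximum on $|z|\le2\delta$ is at most three times its mean on $|z|=4\delta$. So with probability at least $1-\beta$,
$$\|U_{zg}\|\le e^{12\nu\delta/\beta}\quad\text{for all }|z|\le2\delta .$$

Extend inverse queries to complex $\theta$ as $(U_{\bar\theta})^\dagger$. Then $\Phi$ is entire. On the event above, a $T$-query learner has $\|\Phi(zg)\|\le e^{12T\nu\delta/\beta}$ for $|z|\le2\delta$.

By Cauchy's estimate, the degree-$s$ part of the Taylor series of $\Phi$, evaluated at $\delta g$, has norm at most $2^{-s}e^{12T\nu\delta/\beta}$. Truncating at degree
$$\lceil18T\nu\delta/\beta+\log_2(1/\beta)\rceil$$
therefore leaves an error of at most $\beta$. By Lemma 2, this degree must exceed $cp$. ∎

### 2. Proof of the lower bound in Theorem 1

*The family.* Place $m=\lfloor\ell/L\rfloor^k$ disjoint cubes of side $L$ in the grid. Along a Hamiltonian path of each cube, lay out a $b$-qubit address register followed by $2^b$ cells. Each cell has one flag qubit and $s$ data qubits. This requires
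$$b+2^b(s+1)\le L^k. \tag{C2}$$
For a cube $a$, a cell $x\in\{0,1\}^b$, and an $s$-qubit Pauli string $P$, define
$$H_{a,x,P}=2^{b/2}\,|x\rangle\langle x|_{\text{address}}\otimes\sigma^z_{\text{flag }x}\otimes P_{\text{data }x},$$
acting inside cube $a$. Set $U_\theta=e^{iH(\theta)}$. There are $p=m2^b4^s$ parameters.

These operators are orthonormal, so $\Gamma=I$. They also satisfy $\sum_jH_j^2=pI$. Wick's formula and the inequality $|\tau(ABAB)|\le\tau(A^2B^2)$ for Hermitian $A,B$ give $\mathbb E\,\tau(H(g)^4)\le3$. Hence $\mathbb E\|R(\delta g)\|_2^2\le\frac34\delta^4$, and the family is admissible.

Let $A_{a,x}=2^{b/2}\sum_P\theta_{a,x,P}P$. The contribution of cube $a$ to $H(\theta)$ has the same norm as $\bigoplus_xA_{a,x}$. At $\theta=g$, this direct sum is a Gaussian matrix of size $2^{b+s}$ whose square has mean $I/m$. Fact 3 and the bound $\ln\|e^{izH}\|\le|z|\,\|H\|$ give the growth rate
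$$\nu=O\big(\sqrt{m(b+s+1)}\big). \tag{C3}$$

*The circuit.* All cubes are handled simultaneously, so fix one and drop the index $a$. Put
$$E=\prod_x\exp\big(\tfrac i2\,\sigma^z_{\text{flag }x}\otimes A_x\big),\qquad F=\sum_x|x\rangle\langle x|\otimes(i\sigma^x)_{\text{flag }x}.$$
On address $x$, conjugation by $F$ reverses the sign of the exponent in cell $x$ alone. In the product $EFE^\dagger F^\dagger$ all other cells therefore cancel, and the product is exactly this cube's factor of $U_\theta$.

The operator $E$ acts on the cells in parallel. Each cell needs $O(4^s)$ two-qubit gates [25], and each gate needs $O(s)$ swaps along the path. So $E$ has depth $O((s+1)4^s)$.

To build $F$, note that every $w\in SU(2)$ is a commutator $u_1u_2u_1^{-1}u_2^{-1}$. Indeed, if $w=e^{i\alpha\sigma^z}$ we can take $u_1=e^{i\alpha\sigma^z/2}$ and $u_2=i\sigma^x$, and the general case follows by conjugation.

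To apply $w$ conditioned on a conjunction of literals, condition $u_1^{\pm1}$ on one half of the literals and $u_2^{\pm1}$ on the other half, and recurse. For $b\ge1$ this yields at most $4b^2$ steps, each conditioned on one address bit. The sequence of address bits is the same for all cells. For either polarity of the literal, a step consists of two CNOTs onto the flag and single-qubit gates on the flag [26].

All cells can thus perform a step together, using two fan-outs from one address qubit to the rest of the cube. The two fan-outs cancel on every qubit that is not a flag.

A fan-out has depth $O(L)$. Take a spanning tree of height at most $kL$, rooted at the control. Apply parent-to-child CNOTs level by level from the leaves up to the root. Then apply them again from the top down, omitting the edges at the root. This adds the root's bit to every other bit.

Each layer of disjoint nearest-neighbor gates fits into one round. So $U_\theta$ is a brickwork circuit of depth at most $C_1\big(b^2L+(s+1)4^s\big)$, for a constant $C_1$.

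*The parameters.* Let $\Lambda=\log_2(nD)$. If $D<4C_1\Lambda^3$, take $L=1$ and $b=s=0$. Then $U_\theta$ is one layer of single-qubit rotations and $p=m=n$. Lemma 3 gives $\Omega(\sqrt n/\epsilon)$. This suffices, because $D\sqrt v\le{\rm poly}(\Lambda)$.

Otherwise, make the following choices in order:

- Let $L=\min\{\ell,\lfloor D/(2C_1\Lambda^2)\rfloor\}$.
- Let $s$ be the largest integer with $C_1(s+1)4^s\le D/2$ and $s+1\le L^k$.
- Let $b$ be the largest integer satisfying (C2).

Then $b,s\le\Lambda$, and the depth is at most $D$. Moreover $L^k\ge v/{\rm poly}(\Lambda)$, $m\ge n/(2L)^k$, and $2^b=\Omega(L^k/\Lambda)$.

We also have $4^s=\Omega(D/\Lambda)$. This is clear if the first constraint on $s$ is the binding one. If instead $s+1=L^k$, then either $s+1=n$ or $s+1\ge L\ge\Lambda$. Since $D\le4^n$, both cases give $4^s\ge D/4$.

Thus $p=\Omega(nD/\Lambda^2)$, which is large. Lemma 3 and (C3) give
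$$T=\Omega\!\left(\frac{\sqrt m\,2^b4^s}{\epsilon\sqrt\Lambda}\right)\ge\frac{D\sqrt{nv}}{\epsilon\,{\rm poly}(\Lambda)}.\qquad∎$$

## Appendix D: Learning random circuits

Let $U_0$ be a random brickwork circuit. Select $D'$ of its rounds, where $nD'\le4^n$. After each selected round, insert three rotations $e^{i\theta_jP_j}$ on every qubit, with $P_j=\sigma^x,\sigma^y,\sigma^z$. This defines $U_\theta$, with $p=3nD'$ parameters.

For real $\theta$, the rotations can be absorbed into Haar-random gates. So $U_{\delta g}$ has the same distribution as $U_0$, and lower bounds for learning $U_{\delta g}$ apply to $U_0$.

Let $W_j$ be the part of $U_0$ before insertion $j$. Then $H_j=W_j^\dagger P_jW_j$, and $U_0^\dagger U_\theta$ is the time-ordered product of the $e^{i\theta_jH_j}$. Each inserted factor has determinant one, even for complex angles. Hence $\|U_\theta\|\ge1$, and we may replace $\ln^+$ by $\ln$.

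### 1. Admissibility

For a set $B$ of qubits, let $K_B=\sum_PP\otimes P$, where the sum runs over Pauli strings supported inside $B$, including the identity. Equivalently, $K_B$ is $2^{|B|}$ times the swap of two copies of $B$.

**Lemma 4.** *Let $W$ consist of $r$ random rounds, or be the inverse of such a circuit. For each qubit $u$ there is a random set $B$ such that $\mathbb E\,(W^\dagger)^{\otimes2}K_{\{u\}}W^{\otimes2}=\mathbb EK_B$ and*
$$\Pr[|B|=n]\le4^{1-n},\qquad\mathbb E\big[2^{|B|}\,\mathbf 1_{0<|B|<n}\big]\le2(4/5)^r .$$

*Proof.* A Haar-random gate on an edge $e$ maps each nonidentity term $P\otimes P$ on $e$ to $(K_e-I)/15$ on average. It therefore fixes $K_B$ unless exactly one endpoint of $e$ lies in $B$. In that case it maps $K_B$ to $\frac15K_{B\cup e}+\frac45K_{B\setminus e}$.

This rule defines a Markov chain on sets, started at $\{u\}$. Let $J$ count its moves. Both $4^{|B|}$ and $(5/4)^J2^{|B|}$ are martingales, and the first martingale gives the first bound.

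The empty set and the full set are absorbing. Any other set moves at least once per round, because the grid is connected. So $0<|B|<n$ at the end implies $J\ge r$, which gives the second bound. ∎

**Lemma 5.** *The family $U_\theta$ is admissible.*

*Proof.* We have $H_j^2=I$, and the $H_j$ that follow the same round are orthonormal.

Take two selected rounds at distance $r\ge1$, and a qubit $u$ in the later one. In Lemma 4, compare the coefficients of $P\otimes P$ for all single-qubit Paulis $P$. This shows that the sum of $\mathbb E\,\Gamma_{jj'}^2$, over the three insertions $j$ at $u$ and all insertions $j'$ of the earlier round, equals $3\,\mathbb E|B|$.

Since $|B|\le2^{|B|}/2$, Lemma 4 gives $\mathbb E|B|\le(4/5)^r+4n\,4^{-n}$. Summing over qubits and pairs of rounds,
$$\mathbb E\,{\rm tr}\,\Gamma^2\le p+2p\,\big(4+4nD'4^{-n}\big)\le17p .$$

Now let $\theta=\delta g$ and $Y=U_0^\dagger U_\theta$. The angles are independent and $H_j^2=I$, so
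$$\mathbb E_gY=e^{-\delta^2/2}I,\qquad\mathbb E_g[\theta_jY]=i(\delta^2/p)\,e^{-\delta^2/2}H_j .$$
Expanding the square gives
$$\mathbb E\|Y-I-iH(\theta)\|_2^2=2+\delta^2-2(1+\delta^2)e^{-\delta^2/2}\le\delta^4 .\qquad∎$$

### 2. Growth rate at every depth

**Lemma 6.** *Let $M$ be a product of fixed unitaries and factors $e^{izg_jP_j}$. Here the $P_j$ are Pauli strings, and the $g_j$ are independent centered Gaussians whose variances sum to $\varsigma$. For integers $t\ge1$,*
$$\mathbb E\,\tau\big((M^\dagger M)^t\big)\le e^{2t^2|z|^2\varsigma}.$$

*Proof.* A unitary factor on the left does not change $M^\dagger M$. Suppose $M=e^{izg_jP_j}M'$, and put $y={\rm Im}\,z$. By Fact 2,
$${\rm tr}\,(M^\dagger M)^t={\rm tr}\,\big(M'M'^\dagger e^{-2yg_jP_j}\big)^t\le{\rm tr}\big[(M'M'^\dagger)^te^{-2tyg_jP_j}\big].$$
Since $\mathbb E\,e^{-2tyg_jP_j}=e^{2t^2y^2\,{\rm Var}\,g_j}I$, the claim follows by induction on the number of factors. ∎

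*Proof of Theorem 2(1).* Take $D'=\min\{D,\lfloor4^n/n\rfloor\}$, so that $p=\Theta(\min\{G,4^n\})$. Lemma 6 and Jensen's inequality give
$$\mathbb E\ln\|U_{zg}\|\le\frac{n\ln2}{2t}+t|z|^2 .$$
Choosing $t=\lceil\sqrt n/|z|\rceil$ gives growth rate $3\sqrt n$. Now apply Lemmas 3 and 5. ∎

### 3. Growth rate of deep circuits

Let $k=1$ and $D\ge Cn^3$. Put $w=\lfloor D/(2n)\rfloor$ and $q=\min\{w,\lfloor4^n/n^2\rfloor\}$. Divide the circuit into $n$ stretches. Each consists of a buffer of at least $w$ unselected rounds, followed by $q$ selected rounds. Then $p=3n^2q=\Theta(\min\{G,4^n\})$.

**Lemma 7.** *If $C$ is a sufficiently large constant and $n\ge8$, this family has growth rate $O(1)$.*

*Proof.* First fix $z$ with $|z|=1$, and write
$$M=U_{zg}=A_nV_n\cdots A_1V_1 .$$
The $V_b$ are the buffers and the $A_b$ are the perturbed blocks. All these factors are independent, and each block carries Gaussian variance $1/n$. Steps 1 to 3 show that $\mathbb E\ln\|M\|=O(1)$.

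*Step 1: single blocks.* Put $Z_b=A_b^\dagger A_b-I$. Since $\det(A_b^\dagger A_b)=1$, we have $\tau(Z_b)\ge0$. Lemma 6 with $t=1$, $2$ and $n$ gives
$$\mathbb E\,\tau(Z_b)\le e^{2/n}-1,\qquad\mathbb E\,\tau(Z_b^2)\le e^{8/n}-1,\qquad\mathbb E\|A_b\|^{2n}\le(2e^2)^n\le15^n .$$
So $S=\sum_b\big(\tau(Z_b)+\tau(Z_b^2)\big)$ is nonnegative, and $\mathbb ES=O(1)$.

Let $\alpha=\max_b\|A_b\|$. If $\alpha>4$, then $\ln\|M\|\le n\ln\alpha\le n(\ln4)(\alpha/4)^{2n}$. This event therefore contributes at most $(\ln4)\,n^2(15/16)^n=O(1)$ to $\mathbb E\ln\|M\|$. From now on we condition on blocks with $\alpha\le4$, so that $\|Z_b\|\le15$.

*Step 2: Haar buffers.* Suppose for the moment that the $V_b$ are Haar distributed on $U(d)$. Let $r=d/32$, an integer with $r\ge n$.

Let $u$ be a uniformly random unit vector. A complex Gaussian vector with covariance $I/d$ can be written as $\rho u$, where $\rho$ is independent of $u$ and $\mathbb E\rho^2=1$. Using $1+x\le e^x$ and then Jensen's inequality in $\rho^2$,
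$$\mathbb E\|A_bu\|^{2r}\le\mathbb E\,e^{r\rho^2\langle u|Z_b|u\rangle}=\det(I-Z_b/32)^{-1}\le e^{r(\tau(Z_b)+\tau(Z_b^2))}.$$
The last step uses $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$.

Each buffer makes the direction of the current vector uniform, independently of its length. So the bounds multiply, and $\mathbb E\|Mx\|^{2r}\le e^{rS}$ for every unit vector $x$.

For uniformly random $x$, projecting onto the top right singular vector of $M$ gives
$$\mathbb E_x\|Mx\|^{2r}\ge\|M\|^{2r}\binom{d+r-1}r^{-1}\ge\frac{\|M\|^{2r}}{(33e)^r}.$$
Hence $\mathbb E\|M\|^{2r}\le(90e^S)^r$. Since $n\le r$, it follows that
$$\mathbb E\,{\rm tr}\,(M^\dagger M)^n\le2^n\,\mathbb E\|M\|^{2n}\le(180e^S)^n. \tag{D1}$$

*Step 3: circuit buffers.* Replace the Haar buffers by the true ones, one at a time. When $V_b$ is being replaced, write $M=M_1V_bM_2$, where $\|M_1\|\|M_2\|\le4^n$. Let $\mathsf C$ be the cyclic shift of $n$ tensor factors. Then
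$${\rm tr}\,(M^\dagger M)^n={\rm tr}\big[\mathsf C\,(M_1^\dagger M_1)^{\otimes n}\,V_b^{\otimes n}(M_2M_2^\dagger)^{\otimes n}(V_b^\dagger)^{\otimes n}\big].$$
By Fact 4 and Cauchy–Schwarz for the Hilbert–Schmidt inner product, one replacement changes the expectation by at most $\lambda^wd^n4^{2n^2}=\lambda^w32^{n^2}$.

Since $w\ge Cn^2/4$, the total change is at most $1$ when $C$ is large. So (D1) holds for the true buffers with an extra factor of two. By Jensen's inequality, the conditional mean of $\ln\|M\|$ is at most $S/2+3$. Together with Step 1, this gives a universal constant $C_2$ with
$$\mathbb E\ln\|U_{zg}\|\le C_2\quad\text{whenever }|z|=1 .$$

*Step 4: small $z$.* The function $z\mapsto\ln\|U_{zg}\|$ is continuous and subharmonic, and it vanishes on the real axis. Seen from a point $z$ of the upper half-disc, the semicircle has harmonic measure
$$\frac2\pi\arg\frac{1+z}{1-z}\le2|z| .$$
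Bound the function by its boundary integral and take expectations. This gives $\mathbb E\ln\|U_{zg}\|\le2C_2|z|$. The lower half-disc is treated in the same way. ∎

*Proof of Theorem 2(2).* Combine Lemmas 3, 5 and 7. ∎

### 4. Parallel queries

*Proof of Theorem 3.* Select the rounds with index in $[D/4,3D/4]$. The hypothesis ensures that $nD'\le4^n$ and $p=\Theta(G)$. Let $T=T_1+T_2$. We may assume $T\le G/\epsilon^2$.

Fix a real $\theta$ and an index $j$, and write $U_\theta=W'e^{i\theta_jP_j}W$. Both $W$ and $W'$ are distributed as random circuits with at least $D/4$ rounds. With $O=W^\dagger P_jW$ and $O'=W'P_jW'^\dagger$, we have
$$\partial_jU_\theta=iU_\theta O,\qquad\partial_jU_\theta^\dagger=-iU_\theta^\dagger O'.$$

By Haar invariance, the distribution of $O$ is the same for all three Paulis on a given qubit. Lemma 4 therefore gives $3\,\mathbb E\,O\otimes O=\mathbb E(K_B-I)$. We have $K_\emptyset=I$, and $\|K_B-I\|\le\frac32\,2^{|B|}$ for nonempty $B$. Thus
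$$\|\mathbb E\,O\otimes O\|\le\kappa:=(4/5)^{D/4}+2^{1-n}.$$
The same bound holds for $O'$. The hypothesis gives $\kappa T\le3$.

The input state does not depend on the circuit. Expanding the sums over the $T_1$ forward queries and the $T_2$ inverse queries separately,
$$\mathbb E\|\partial_j\Phi(\theta)\|^2\le2(T_1+\kappa T_1^2)+2(T_2+\kappa T_2^2)\le8T .$$

Let $c$ and $\beta$ be as in Lemma 2, and put $\delta=\epsilon/c$. For each fixed $U_0$, expand $\Phi(\delta g)=\sum_s\Phi_s(g)$ into Hermite components of degree $s$. Gaussian integration by parts gives
$$\sum_ss\,\mathbb E\|\Phi_s\|^2=\frac{\delta^2}p\sum_j\mathbb E\|\partial_j\Phi(\delta g)\|^2\le8\delta^2T .$$
The components of degree above $cp$ therefore have total mean square at most $8\delta^2T/(cp)$.

If this were at most $\beta^3$, then by Markov's inequality $\Phi(\delta g)$ would be within $\beta$ of its truncation with probability at least $1-\beta$. Lemmas 2 and 5 would then put the success probability below $\gamma$. Hence
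$$T>\frac{c\beta^3p}{8\delta^2}=\Omega_\gamma(G/\epsilon^2).\qquad∎$$
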